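# A Few Shifts Go a Long Way: Dataset-Efficient Learning of Decision Trees and Sparse Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a few nearly identical data domains can make a computationally hard learning problem easy. We work in the domain generalization model of Garg, Kalai, Ligett and Wu. The base distribution is arbitrary, and each domain slightly and randomly reweights the examples on which each hidden gate of the target fires. If at most $k$ of the $s$ gates fire on any example, then about $k^2\log s$ domains suffice to learn any circuit of logarithmic depth in polynomial time. The number of domains does not depend on the accuracy, and it can be exponentially smaller than the number of gates. In particular, decision trees of logarithmic depth are learnable from about $\log^2 n$ domains under every base distribution. When the base distribution may depend on the shifts, statistical query algorithms need polynomially many domains in $k$.

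## 1 Introduction

Suppose that several hospitals diagnose their patients with the same flowchart. Each hospital sees a slightly different population, so each box of the chart is reached a little more often in some hospitals than in others. The records contain only symptoms and final diagnoses. Recovering the chart from one hospital's records is the decision tree learning problem, which is believed to be intractable. Do the small differences between hospitals help, even if the chart has far more boxes than there are hospitals?

Garg, Kalai, Ligett and Wu (2020) introduced a model in which this question can be asked, and they exhibited two benefits of data that is divided into domains. The first is computational. Decision trees with $S$ leaves become learnable in polynomial time if each domain is a single leaf, using on the order of $S/\epsilon$ domains for error $\epsilon$. The second they call *dataset efficiency*. Robust features can be selected from $n$ given coordinates using $O(\log n)$ domains, however small $\epsilon$ is.

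We show that both benefits can be had at once, for a much larger class of concepts, from domains that are almost indistinguishable. In our setting the target is computed by an unknown circuit. Every domain multiplies an arbitrary base distribution by $e^{\sigma}$ or $e^{-\sigma}$, chosen at random, on the set where each gate fires. The parameter $\sigma$ may be polynomially small. The learner sees neither the gates nor the signs.

Our main result is Theorem 3. Fix any $a>0$, and suppose that at most $k$ of the $s$ gates fire on any example. Then, for constant confidence, $O(k^{2+a}\log s)$ domains suffice to learn circuits of logarithmic depth in polynomial time. For decision trees of depth $\Delta$ we need $O(\Delta^{3+a}\log S)$ domains, and only $O(\log^{2+a}n)$ when $\Delta=O(\log n)$. The learned classifier is accurate on every domain. The result tolerates additional shifts in arbitrary spurious features, as well as a bounded adversarial shift. Statistically one domain would be enough here, so the additional domains are purely a computational resource.

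With fewer domains than gates, linear algebra cannot separate the effects of the gates. They are stored in *superposition*: a linear function of the vector of domain probabilities reveals a gate only up to interference from the other gates. For a tree, this interference is inverse polylogarithmic, while the probability of a leaf may be inverse polynomial. Sparse recovery does not apply directly either. The measurement matrix is unknown, and each example comes with just one noisy domain index.

Our main technical result, Theorem 1, shows that such interference is no obstacle to arbitrarily small error. We train a predictor of the domain until its residual is uncorrelated with polynomials of its own output. We then prove, by induction over the circuit, that every gate can be read off this predictor. The proof uses a loss that is extremely flat near the two Boolean values. The polynomials have growing degree, but their norms stay polynomial.

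Finally, Theorem 6 shows that sparsity matters. Our guarantee holds even if the base distribution is chosen after the shifts, and in that form statistical query algorithms need $k^{\Omega(1)}$ domains.

## 2 Related Work

The closest work is that of Garg et al. (2020). As in their decision tree model, our domains depend on the internal structure of the target. Neither assumption contains the other: their domains are disjoint leaves, while ours overlap almost completely and shift every node. Some dependence on the target is needed, since a PAC learner can simulate known small shifts by rejection sampling.

Without shifts, decision trees are learnable in time $n^{O(\log S)}$ (Ehrenfeucht and Haussler, 1989). Polynomial time is impossible even for logarithmic depth under hardness assumptions for Learning with Errors (Vardi, 2026). Polynomial-time algorithms are known for randomly perturbed *product* distributions (Kalai and Teng, 2008; Kalai et al., 2009). Medvedev et al. (2026) learn all circuits from a training distribution that is designed to encode the circuit.

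Circuits are also learnable from intermediate supervision (Rivest and Sloan, 1994). Daniely (2026) learns circuits of polynomial depth from auxiliary labels that are random majorities of the gates in each layer. These results allow greater depth than ours, but they use at least one noiseless label per gate. Our whole auxiliary signal is a domain index.

Exponential reweighting of latent features is standard in nonlinear independent component analysis (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020). Those papers prove identifiability, using more domains than features. Chen et al. (2022) use logarithmically many environments in a linear Gaussian model. Dwork et al. (2025) study the number of domains that is needed statistically.

We borrow several tools. Compressing sparse labels by random projections is due to Hsu et al. (2009), and the term superposition is from Elhage et al. (2022). Our predictor satisfies a form of low-degree multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022b), enforced with a polynomial kernel as in Gopalan et al. (2024). Deducing loss comparisons from calibration is the idea behind omniprediction (Gopalan et al., 2022a, 2023). Our contribution is to compare the predictor with functions of *itself*, gate by gate, under a loss for which interference does not accumulate.

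## 3 Definitions

Examples lie in a set $\mathcal X\subseteq\{\pm1\}^n$ and labels in $\{\pm1\}$. On $\mathbb R^d$ we use the normalized inner product $\langle u,v\rangle=\frac1d\sum_i u[i]v[i]$ and its norm $\|\cdot\|$. We write $u\cdot v$ and $|u|_2$ for the usual dot product and norm.

### 3.1 Learning from multiple domains

We use the model of Garg et al. (2020). There is a distribution $\rho$ over triples $(x,y,z)$, where $z$ is the domain, and $\rho_z$ denotes the law of $x$ given $z$. The learner receives $d$ independent datasets. Each is obtained by drawing a domain and then $m$ labeled examples from it. Error is measured on a fresh draw from $\rho$.

A polynomial-time learner is *dataset-efficient* if it reaches excess error $\epsilon$ with probability $1-\delta$, using polynomial $d$ and $m$, where $d$ does not depend on $\epsilon$. Both polynomials may depend on the complexity parameters of the problem.

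### 3.2 Circuits

A *circuit* is a list of gates $g:\mathcal X\to\{\pm1\}$. Each gate applies some $O:\{\pm1\}^2\to\{\pm1\}$ to two arguments, each of which is a coordinate of $x$ or an earlier gate. We identify $O$ with its multilinear extension. Its coefficients have absolute sum at most 2, by Parseval's identity.

A gate *fires* on $x$ if $g(x)=1$, and it is a *join* if both of its arguments are gates. The *depth* $\Delta$ is the largest number of gates on a path. The *join depth* $L\le\Delta$ is the largest number of joins on a path. The circuit *represents* $c:\mathcal X\to\{\pm1\}$ *with weight $W$* if there are coefficients with $|w_0|+\sum_g|w_g|\le W$ and
$$c(x)\Big(w_0+\sum_g w_g\,g(x)\Big)\ge1\qquad\text{for all }x\in\mathcal X .$$

For example, a decision tree with $S$ leaves has one gate for each non-root node, which fires when $x$ reaches that node. This circuit has $L=0$, at most $\Delta$ gates fire at once, and it represents the tree with weight $S$. A majority vote of an odd number $G$ of such trees is represented with weight $GS$.

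## 4 Gates in Superposition

We begin with a regression problem that does not mention domains. The learner sees independent copies of $(x,Y)$, where $Y\in\mathbb R^d$ and $\|Y\|\le R$. We assume that $r(x)=\mathbb E[Y\mid x]$ lies in $[-1,1]^d$.

**Assumption $\mathrm{SUP}(M,\zeta)$.** Here $M\ge1$. For every gate $g$ of an unknown circuit there is an unknown affine map $A_g(v)=\theta_0+\langle\theta,v\rangle$, with $\theta_0^2+\|\theta\|^2\le M^2$, such that
$$|A_g(r(x))-g(x)|\le\zeta\qquad\text{for every $x$ in the support.}$$
Nothing else is assumed about $r$ or about the distribution of $x$.

Fix an even integer $q\ge2$ and let $Q=6q+3$. For $\phi:\mathcal X\to[-1,1]^d$ define the kernel
$$K_\phi(x,x')=\Big(\frac{1+\langle\phi(x),\phi(x')\rangle}{2}\Big)^{Q}\Big(\frac{1+x\cdot x'/n}{2}\Big)^{2}.$$
It has the feature map
$$\psi_\phi(x)=\big((1,\phi(x))/\sqrt2\big)^{\otimes Q}\otimes\big((1,x/\sqrt n)/\sqrt2\big)^{\otimes2},$$
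whose norm is at most 1. The *kernel norm* of a function is the least norm of a linear functional of $\psi_\phi$ that computes it.

The following algorithm (**CAL**) is stochastic gradient descent with a kernel that depends on the current predictor.

1. Input: $q$, $R$ and a number of steps $J$. Set $\phi_1\equiv0$ and $\beta=1/((R+1)\sqrt J)$.
2. For $j=1,\dots,J$, draw $(x_j,Y_j)$ and define
$$\phi_{j+1}(x)=\mathrm{clip}\Big(\phi_j(x)+\beta\,K_{\phi_j}(x_j,x)\,\big(Y_j-\phi_j(x_j)\big)\Big),$$
where clip truncates each coordinate to $[-1,1]$.
3. Output $\phi=\phi_j$ for a uniformly random $j\le J$.

If the vectors $\phi_j(x_j)$ are stored, evaluating $\phi$ at a point takes at most $J$ kernel evaluations. The analysis uses the polynomials
$$p(t)=\frac{\int_0^t(1-\tau^2)^q\,d\tau}{\int_0^1(1-\tau^2)^q\,d\tau},\qquad\pi(t)=\frac{p(t)+p(t)^3}{2}.$$
Both are odd increasing bijections of $\mathbb R$ that fix $\pm1$, and $\pi$ has degree $Q$.

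**Theorem 1.** *Assume $\mathrm{SUP}(M,\zeta)$, and let $\alpha>0$ satisfy $3\zeta\le\alpha\le1/5$. Put*
$$U=6n(3M)^Q,\qquad\Gamma=\frac{2\Delta}{\alpha}\,e^{3\zeta\Delta/\alpha}\,10^{6L}.$$
*For every gate $g$, the function $\pi(A_g(\phi(x)))$ has kernel norm at most $U$, and*
$$\mathbb E\,\big|\pi(A_g(\phi(x)))-g(x)\big|\le\Gamma\Big((3\alpha)^q+MU\sqrt{R+1}\;J^{-1/4}\Big).$$
*The expectation is over the run of CAL and a fresh $x$.*

Since $\Gamma$ does not depend on $q$, the error can be made arbitrarily small while $\zeta$ stays fixed.

The idea is as follows. If the arguments of $g$ can be read off $\phi$, then a polynomial in $\phi$ and $x$ predicts $g$ well. Calibration forces $A_g(\phi)$ to be nearly as good as this competitor, although the algorithm knows neither of them. We measure quality by the loss
$$\ell(b,t)=\int_b^t(\tau-b)\,\pi'(\tau)\,d\tau\ \ge0,\qquad b\in\{\pm1\},\ t\in\mathbb R.$$
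It satisfies $\ell(-b,-t)=\ell(b,t)$. Its other properties are stated in Lemma 2 below.

*Proof.* **Calibration.** Define $\mathrm{cal}(\phi)$ to be the norm of $\mathbb E[(r(x)-\phi(x))\otimes\psi_\phi(x)]$. Thus, for independent $x$ and $x'$,
$$\mathrm{cal}(\phi)^2=\mathbb E\big[\langle r(x)-\phi(x),\,r(x')-\phi(x')\rangle\,K_\phi(x,x')\big].$$
Let $\Psi_j=\mathbb E_x\|r(x)-\phi_j(x)\|^2$, so that $\Psi_1\le1$. Clipping does not increase the distance to $r(x)$, and $|K_\phi|\le1$. Expanding the square therefore gives
$$\mathbb E[\Psi_{j+1}\mid\phi_j]\le\Psi_j-2\beta\,\mathrm{cal}(\phi_j)^2+\beta^2(R+1)^2 .$$
Summing over $j$ shows that the output satisfies
$$\mathbb E\,\mathrm{cal}(\phi)^2\le(R+1)/\sqrt J.\tag{1}$$
From now on fix $\phi$. By Cauchy–Schwarz, if $\|\theta\|\le M$ and $F$ has kernel norm at most $U$, then
$$\big|\mathbb E[\langle\theta,\phi(x)-r(x)\rangle F(x)]\big|\le MU\,\mathrm{cal}(\phi).\tag{2}$$

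**Norms.** Write $t_g=A_g(\phi(x))$. Consider a product of at most $Q$ such functions and at most two coordinates of $x$. Padding with constant factors and taking a tensor product shows that it has kernel norm at most $2n(\sqrt2M)^Q$.

Call a linear combination of these products *small* if its coefficients have absolute sum at most $3\cdot64^q$. Since $64^q\le2^Q$, every small function has kernel norm at most $U$.

The denominator of $p$ is at least $1/(q+1)$, so the coefficients of $p$ have absolute sum at most $(q+1)2^q\le4^q$. Those of $\pi$ have absolute sum at most $64^q$. In particular $\pi(t_g)$ is small, which is the first claim.

**One gate.** Let $\Lambda_g=\mathbb E\,\ell(g(x),t_g)$. For each gate we define a competitor $H(x)$, and we put $t'=\pi^{-1}(H)$ and $\Lambda'=\mathbb E\,\ell(g(x),t')$.

- If $g=O(x[i],x[j])$, let $H=g$. Then $\Lambda'=0$.
- If $g=O(g_1,x[j])$, let $H=O(\pi(t_{g_1}),x[j])$. For fixed $x[j]$, the map $u\mapsto O(u,x[j])$ is $u$, $-u$, $1$ or $-1$. So $(g,t')$ is either $\pm(g_1,t_{g_1})$ or $(g,g)$, and $\Lambda'\le\Lambda_{g_1}$. The case $g=O(x[j],g_1)$ is symmetric.
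- If $g=O(g_1,g_2)$, let $H=O(p(t_{g_1}),p(t_{g_2}))$. By Lemma 2(c), $\Lambda'\le10^6\max(\Lambda_{g_1},\Lambda_{g_2})$.

In every case $F=\pi(t_g)-H$ is small. Lemma 2(a) gives $\Lambda_g\le\Lambda'+\mathbb E[(t_g-g)F]$. With $\theta$ the linear part of $A_g$, write
$$t_g-g=\langle\theta,\phi-r\rangle+(A_g(r)-g).$$
We bound the contribution of the first term by (2). The second term is at most $\zeta$ in absolute value, and Lemma 2(b) gives
$$\mathbb E|F|\le\mathbb E|\pi(t_g)-g|+\mathbb E|\pi(t')-g|\le2(3\alpha)^q+(\Lambda_g+\Lambda')/\alpha .$$
Let $\kappa=MU\,\mathrm{cal}(\phi)+(3\alpha)^q$. Since $2\zeta\le1$, we obtain
$$\Lambda_g\le\Lambda'+\kappa+\frac\zeta\alpha(\Lambda_g+\Lambda').$$
Because $\zeta/\alpha\le1/3$, this implies
$$\Lambda_g\le e^{3\zeta/\alpha}(\Lambda'+\kappa).\tag{3}$$

**Induction.** Let $\Delta_g$ and $L_g$ be the depth and join depth of the subcircuit that ends at $g$. The three cases and (3) give, by induction along the list of gates,
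$$\Lambda_g\le\Delta_g\,e^{3\zeta\Delta_g/\alpha}\,10^{6L_g}\,\kappa .$$
By Lemma 2(b), $\mathbb E_x|\pi(t_g)-g|\le(3\alpha)^q+\Lambda_g/\alpha\le\Gamma\kappa$. Averaging over $\phi$ and using (1) completes the proof. ∎

To keep bit lengths polynomial, round each coordinate of $\phi_{j+1}(x)$ toward zero to a multiple of $J^{-2}$. This adds at most $5J^{-2}$ to each $\Psi_{j+1}$, and so changes (1) by a constant factor only.

It remains to record the properties of the loss.

**Lemma 2.** *Let $b,b_1,b_2\in\{\pm1\}$ and $t,t',t_1,t_2\in\mathbb R$.*

*(a) $\ell(b,t)\le\ell(b,t')+(t-b)(\pi(t)-\pi(t'))$.*

*(b) If $0<\alpha\le1/5$, then $|\pi(t)-b|\le(3\alpha)^q+\ell(b,t)/\alpha$.*

*(c) If $b=O(b_1,b_2)$ and $\pi(t')=O(p(t_1),p(t_2))$, then $\ell(b,t')\le3\cdot10^5\,(\ell(b_1,t_1)+\ell(b_2,t_2))$.*

Appendix A contains the proof.

## 5 Feature Shift Model

We now return to domains.

**Assumption $\mathcal P_{\rm shift}$.** Labels are given by $y=c(x)$, where $c$ is represented with weight $W$ by a circuit of depth $\Delta$ and join depth $L$. There is a feature map $h:\mathcal X\to\{0,1\}^s$ with the following properties.

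- *Gates are features.* For each gate $g$, the function $(1+g)/2$ is a coordinate of $h$. The other coordinates are arbitrary, and need not be efficiently computable.
- *Sparsity.* Each $h(x)$ has at most $k$ ones, where $k\ge1$. We write $N\le(s+1)^k$ for the number of distinct vectors $h(x)$.
- *Random shifts.* Each domain $z$ has a sign vector $\xi_z$, which is uniform on $\{\pm1\}^s$ when $z$ is random. For some distribution $D$ on $\mathcal X$,
$$\rho_z(x)\ \propto\ D(x)\exp\big(\sigma\,\xi_z\cdot h(x)+\nu_z(x)\big).$$
Here $0<\sigma\le\eta/k^2$ for a parameter $\eta$, and $\nu_z$ is any function with $|\nu_z|\le\sigma\eta$.

The learner knows the numerical parameters and nothing else. It runs the following algorithm.

1. Input: $d$ datasets of $m=2J$ examples each. To draw an example, choose a dataset index $I$ uniformly and take the next unused example $(x,y)$ of that dataset.
2. Run CAL for $J$ steps with the responses $Y[i]=(d\cdot1_{I=i}-1)/(10\sigma k)$ and with $R=\sqrt d/(10\sigma k)$. Call the output $\phi$.
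3. On $J$ fresh examples, run stochastic subgradient descent for the hinge loss $\max(0,1-yf(x))$. Use the fixed kernel $K_\phi$, start at zero, and take step size $WU/\sqrt J$, where $U$ is as in Theorem 1 with $M=60k$.
4. Output the sign of the average iterate.

**Theorem 3.** *Fix $a\in(0,1]$. Let $\gamma\in(0,1]$ and $\epsilon,\delta\in(0,1/2)$, and assume $\mathcal P_{\rm shift}$ with $\eta=\gamma k^{-a/2}/2400$. Let*
$$d=\Big\lceil\frac{2k}{\eta^2}\ln\frac{8sN}{\delta}\Big\rceil=O\Big(\frac{k^{1+a}}{\gamma^2}\log\frac{sN}{\delta}\Big).$$
*For suitable $q$ and $J$, with probability at least $1-\delta$ the algorithm outputs a classifier whose error is at most $\epsilon$ on every domain. Its running time and $m$ are bounded by a polynomial of degree $O(1/a)$ in*
$$n,\quad d,\quad W,\quad\Delta,\quad2^{L+\gamma\Delta},\quad1/\sigma,\quad1/\epsilon,\quad1/\delta .$$
*This remains true if $D$ and the functions $\nu_z$ are chosen after seeing the signs of the training domains.*

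The number of features $s$ enters only through its logarithm. The proof checks that the vector of domain probabilities satisfies the assumption of Section 4, which is the content of Lemma 4 below.

*Proof.* Condition on training domains whose signs satisfy Lemma 4. This excludes probability at most $\delta/2$. The examples drawn in step 1 are independent, and $x$ is distributed according to the average $\bar\rho$ of the $d$ training distributions.

Apply Theorem 1 with $M=60k$, $\zeta=40\eta$ and $\alpha=k^{-a/2}/20$. Then $3\zeta/\alpha=\gamma\le1$ and $\Gamma=(2\Delta/\alpha)e^{\gamma\Delta}10^{6L}$. Consider
$$f^*(x)=w_0+\sum_gw_g\,\pi(A_g(\phi(x))).$$
It has kernel norm at most $WU$. Since the circuit represents $c$, the hinge loss of $f^*$ at $x$ is at most $\sum_g|w_g|\,|\pi(A_g(\phi(x)))-g(x)|$.

The subgradients in step 3 have norm at most 1. By the standard bound for stochastic subgradient descent (Shalev-Shwartz and Ben-David, 2014, Chapter 14), the expected hinge loss of the average iterate exceeds that of $f^*$ by at most $WU/\sqrt J$. The hinge loss dominates the classification error. Hence the expected error under $\bar\rho$ is at most
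$$W\Gamma(3\alpha)^q+W\Gamma MU\sqrt{R+1}\;J^{-1/4}+WUJ^{-1/2}.$$

Let $q\ge2$ be the least even integer for which the first term is at most $\epsilon\delta/12$. Then
$$(3\alpha)^{-q}\le\frac{12W\Gamma}{\epsilon\delta\,(3\alpha)^2}.$$
Moreover $3M=180k\le(3\alpha)^{-3/a}$ and $k\le d$. So $U=6n(3M)^{6q+3}$ is bounded by a polynomial of degree $O(1/a)$ in the listed quantities. A value of $J$ of the same form makes each of the other two terms at most $\epsilon\delta/12$.

By Markov's inequality, the error under $\bar\rho$ exceeds $\epsilon/2$ with probability at most $\delta/2$. Lemma 4 gives $\rho_z\le2\bar\rho$ for every domain $z$, which proves the theorem. ∎

We now show that random shifts place the gates in superposition.

**Lemma 4.** *With the parameters of Theorem 3, the following holds with probability at least $1-\delta/2$ over the signs of the training domains. For all $D$ and all permitted $\nu_z$, we have $\rho_z\le2\bar\rho$ for every $z$, $\|Y\|\le R$, $r(x)\in[-1,1]^d$, and $\mathrm{SUP}(60k,40\eta)$.*

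*Proof.* Index the training domains by $i=1,\dots,d$, and let $\bar\xi=\frac1d\sum_i\xi_i$. Fix a feature $j$ and one of the $N$ patterns $h$. Each of
$$\frac1d\sum_i\xi_i[j]\,(\xi_i\cdot h)-h[j]\qquad\text{and}\qquad\bar\xi\cdot h\tag{4}$$
is $1/d$ times a sum of at most $dk$ independent signs. By Hoeffding's inequality and a union bound, all these quantities are at most $\eta$ in absolute value, except with probability $4sNe^{-d\eta^2/(2k)}\le\delta/2$. This event does not involve $D$ or $\nu$. Assume that it holds.

Write $\rho_z=De^{u_z}/Z_z$, where $u_z=\sigma\xi_z\cdot h+\nu_z$. Since $|u_z|\le2\sigma k\le1/1200$, we have $|\ln Z_z|\le2\sigma k$ and $|\ln(\rho_z/D)|\le4\sigma k$. Hence, on the support of $D$,
$$|\rho_z/\bar\rho-1|\le10\sigma k,\qquad|D/\bar\rho-1|\le6\sigma k\le6\eta .$$
In particular $\rho_z\le2\bar\rho$. By Bayes' rule,
$$r(x)[i]=\frac{\rho_i(x)/\bar\rho(x)-1}{10\sigma k}\in[-1,1].$$
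Also $\|Y\|=\sqrt{d-1}/(10\sigma k)\le R$.

Let feature $j$ be $(1+g)/2$. Put $v_i=\xi_i[j]-\bar\xi[j]$ and $\theta[i]=20kZ_iv_i$. Then $|v_i|\le2$, $\sum_iv_i=0$ and $\|\theta\|\le41k$. For a suitable constant $\theta_0$,
$$\theta_0+\langle\theta,r(x)\rangle=2\,\frac{D(x)}{\bar\rho(x)}\,E(x)-1,\qquad\text{where }E(x)=\frac1{\sigma d}\sum_iv_ie^{u_i(x)}.$$
We have $|e^{u_i}-1-\sigma\xi_i\cdot h|\le\sigma\eta+4\sigma^2k^2\le5\sigma\eta$. So $E$ is within $10\eta$ of $\frac1d\sum_iv_i(\xi_i\cdot h)$, which by (4) is within $2\eta$ of $h[j]$. Therefore
$$|(D/\bar\rho)E-h[j]|\le12\eta+6\eta(1+12\eta)\le20\eta,$$
and $|\theta_0+\langle\theta,r(x)\rangle-g(x)|\le40\eta$.

Evaluating this at any point of the support gives $|\theta_0|\le43k$. Thus $\theta_0^2+\|\theta\|^2\le(60k)^2$. ∎

Taking $\gamma=1$ for shallow circuits and $\gamma=1/\Delta$ for deep ones gives the following.

**Corollary 5.** *Fix $a\in(0,1]$, let the features be the gates, and let $W$ and $1/\sigma$ be polynomially bounded. Each class below is dataset-efficiently learnable under $\mathcal P_{\rm shift}$, for every base distribution.*

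| Class | $\gamma$ | Number of domains |
|---|---|---|
| Decision trees with $S$ leaves and depth $\Delta=O(\log n)$ | $1$ | $O(\Delta^{1+a}\log(S/\delta))$ |
| Decision trees with $S$ leaves and any depth $\Delta$ | $1/\Delta$ | $O(\Delta^{3+a}\log(S/\delta))$ |
| Majority votes of $G$ such trees | $1/\Delta$ | $O(G^{2+a}\Delta^{3+a}\log(S/\delta))$ |
| Circuits of depth $O(\log n)$ in which at most $k$ of $s$ gates fire | $1$ | $O(k^{2+a}\log(s/\delta))$ |

*Proof.* For $G$ trees we may take $k=G\Delta$, and we have $L=0$, $s\le2GS$ and $N\le S^G$. For general circuits use $N\le(s+1)^k$. In every row $2^{L+\gamma\Delta}$ is polynomial in $n$. ∎

## 6 Dense Circuits Need Many Domains

Could the number of domains be polylogarithmic in $s$ without sparsity? We show that it cannot for statistical query algorithms (Kearns, 1998), if $D$ may depend on the signs, as Theorem 3 allows. A *query* names a training domain and a function $f(x,y)\in[-1,1]$. It receives the mean of $f$ on that domain, up to a given tolerance.

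**Theorem 6.** *There is a constant $C$ with the following property. Let $t\ge8$ be a power of two and let $n\ge(Cdt)^2$. There is a random circuit with $k=s=O(t^2d^4)$ gates and depth $1+\log_2t$, whose target is one of its gates, such that the following holds for all $\eta\le1/2400$ and $0<\sigma\le\eta/k^2$.*

*With probability at least $0.9$ over the signs of $d$ training domains, one can choose $D$ and $\nu$, depending on the circuit and the signs, so that every algorithm making at most $n^{t/32}$ queries of tolerance $n^{-t/32}$ can be forced to have error at least $0.4$ on the first training domain, except with probability $O(n^{-t/32})$.*

The idea is to use gates of high degree to cancel the visible effect of the gates of low degree.

*Proof.* Choose disjoint random blocks of $t$ coordinates, numbered $0,\dots,B$, where $B$ is a sufficiently large constant times $d$. Compute the product $e_b$ of block $b$ by a balanced tree of two-input products. Add copies of each root, so that $\omega=4(B+1)^2t^2d$ gates compute $e_b$. There are $O(t^2d^4)$ gates in total. The target is $e_0$.

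Each gate $g$ has a vector $\xi^g\in\{\pm1\}^d$ of signs across the training domains. Grouping the gates by degree, write
$$u(x)=\sum_g\xi^g\,g(x)=u_{\rm low}(x)+u_{\rm mid}(x)+\sum_{b=0}^Bv_b\,e_b(x).$$
Here $u_{\rm low}$ collects the degrees at most $t/4$, and $u_{\rm mid}$ collects degree $t/2$.

The $d\times B$ matrix $V$ with columns $v_1,\dots,v_B$ has independent entries, each a sum of $\omega$ signs. By the standard bound for subgaussian matrices (Vershynin, 2018, Theorem 4.6.1), its $d$ singular values are at least $\sqrt{\omega B}/2$ with probability $0.9$. On this event put $\lambda(x)=-V^\top(VV^\top)^{-1}u_{\rm low}(x)$. Each $\lambda_b$ has degree at most $t/4$, we have $\sum_{b\ge1}\lambda_bv_b=-u_{\rm low}$, and
$$\sum_b|\lambda_b|\le\frac{2|u_{\rm low}|_2}{\sqrt\omega}\le\frac{2(B+1)t\sqrt d}{\sqrt\omega}=1 .$$
Each $e_b\lambda_b$ has mean zero under the uniform distribution. So $D=1+\sum_{b\ge1}e_b\lambda_b$ is a probability density with respect to that distribution.

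Take $\nu_i=\ln(1+\sigma u[i]/2)-\sigma u[i]/2$, which is at most $\sigma^2k^2\le\sigma\eta$ in absolute value. Since $\xi_i\cdot h$ and $u[i]/2$ differ by a constant, domain $i$ has density proportional to
$$P_i=\Big(1+\sum_{b\ge1}e_b\lambda_b\Big)\Big(1+\frac\sigma2u[i]\Big)\in[0,4].$$

Expand this product. The terms $e_b\lambda_b\cdot v_b[i]e_b$ cancel the term $1\cdot u_{\rm low}[i]$. In every other term that contains $e_b\lambda_b$, each monomial keeps at least $t/4$ variables of block $b$, and it still does after multiplication by $e_0$. The remaining terms are $1$, $\frac\sigma2u_{\rm mid}[i]$ and $\frac\sigma2v_b[i]e_b$. Hence both $P_i-1$ and $P_ie_0-\frac\sigma2v_0[i]$ consist of monomials of degree at least $t/4$ in the chosen coordinates. In particular $P_i$ is already normalized.

Write a query as $f_0(x)+yf_1(x)$, with $|f_0|,|f_1|\le1$. Answer it by $\mathbb Ef_0+\frac\sigma2v_0[i]\,\mathbb Ef_1$, where the expectations are uniform. This answer does not depend on the blocks.

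At most $\sqrt n$ coordinates are chosen, so a fixed monomial of degree at least $t/4$ lies within them with probability at most $n^{-t/8}$. By Cauchy–Schwarz and Parseval's identity, the mean squared error of the answer, over the choice of blocks, is at most $64n^{-t/8}$. So all answers are within tolerance, except with probability $64n^{-t/32}$.

The classifier $\hat c$ produced from these answers does not depend on the blocks either. Apply the same estimate to $f=y\hat c(x)$, and use $\frac\sigma2|v_0[1]|\le0.01$. Except with probability $O(n^{-t/8})$, the correlation of $\hat c$ with the label on the first domain is at most $0.2$. Its error there is then at least $0.4$. ∎

Letting $t$ grow slowly shows that efficient statistical query algorithms need $k^{1/4-o(1)}$ domains in this setting.

## 7 Conclusions and Open Directions

Small random differences between domains can reveal many more hidden features than there are domains, and a simple calibration procedure extracts them. This makes decision trees, forests and shallow sparse circuits learnable in polynomial time under every base distribution, from a number of domains that does not depend on the accuracy.

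Our exponents are large, and we have not tried to optimize them. The running time is exponential in the join depth, and we do not know whether this is necessary. We need the internal nodes of a tree to shift, and it would be interesting to handle shifts of the leaves alone. Finally, Theorem 6 uses a base distribution that depends on the shifts. If the base distribution is fixed in advance, it is possible that a constant number of domains suffices.

## Appendix A Proving the properties of the loss

*Proof of Lemma 2.* For (a), note that
$$\ell(b,t)-\ell(b,t')=(t-b)(\pi(t)-\pi(t'))-\int_{t'}^t(t-\tau)\pi'(\tau)\,d\tau .$$
The last integral is nonnegative for either order of $t$ and $t'$.

For the other parts we need three estimates. Write $u=|t-b|$, $e=p(t)-b$ and $\Phi(u)=u^{q+1}(2+u)^q$. The first estimate is
$$48^{-(q+1)}\,\Phi(u)\le|e|\le\Phi(u).\tag{5}$$
Indeed, $|e|$ equals $\int_0^uv^q|2\pm v|^q\,dv$ divided by the denominator of $p$, which lies in $[1/(q+1),1]$. This gives the upper bound.

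For the lower bound, it suffices to find a subset of $[u/2,u]$ of measure at least $u/4$ on which $|2\pm v|\ge(2+u)/24$. If $u\le1$, take the whole interval. If $u>1$, delete the points within $u/8$ of 2.

Second, $\pi(t)-b=\frac e2(e^2+3be+4)$ and $3|e|\le\frac34(e^2+4)$. Therefore
$$\tfrac18|e|(e^2+4)\le|\pi(t)-b|\le\tfrac78|e|(e^2+4).\tag{6}$$
In particular, both $|e|$ and $e^2$ are at most $2|\pi(t)-b|$.

Third, for any other pair $(\tilde b,\tilde t)$,
$$|\tilde t-\tilde b|\ge200\,|t-b|\quad\Longrightarrow\quad|\pi(\tilde t)-\tilde b|\ge9\,|\pi(t)-b|.\tag{7}$$
To see this, use $\Phi(200u)\ge200^{q+1}\Phi(u)$ and (5) to get $|p(\tilde t)-\tilde b|\ge4^{q+1}|e|\ge64|e|$. Then apply (6) to both pairs.

For (b), $|\pi(t)-b|$ is the integral of $\pi'$ over the interval between $b$ and $t$. The part at distance more than $\alpha$ from $b$ contributes at most $\ell(b,t)/\alpha$. Since $\Phi(\alpha)\le\alpha(3\alpha)^q\le1$, estimates (5) and (6) show that the other part contributes at most $\frac{35}8\alpha(3\alpha)^q\le(3\alpha)^q$.

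For (c), we first show that
$$\ell(b,t)\le u\,|\pi(t)-b|\le225\,\ell(b,t).\tag{8}$$
The left inequality is immediate. By (7), at least $8/9$ of the integral of $\pi'$ between $b$ and $t$ comes from points at distance at least $u/200$ from $b$. This gives the right inequality.

Now let $e_i=p(t_i)-b_i$, and let $i$ be an index that maximizes $|\pi(t_i)-b_i|$. At a Boolean point, the first and mixed partial derivatives of $O$ are at most 1 in absolute value. Using (6),
$$|\pi(t')-b|\le|e_1|+|e_2|+|e_1e_2|\le\sum_{j=1}^2\Big(|e_j|+\frac{e_j^2}2\Big)\le6\,|\pi(t_i)-b_i| .$$
If $t_i=b_i$, then $t'=b$ and there is nothing to prove. Otherwise (7) forces $|t'-b|<200|t_i-b_i|$. Applying both sides of (8) gives
$$\ell(b,t')\le1200\,|t_i-b_i|\,|\pi(t_i)-b_i|\le270000\,\ell(b_i,t_i),$$
which proves (c). ∎
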